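# Short Proofs and a Counterexample for the SAMA Guarantees in Sequential Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential resource allocation, incentive compatibility, Nash social welfare.

## Summary

The main result of Zeng et al. (2025) is that their meta-algorithm `SAMA` inherits three properties from a one-shot mechanism: online incentive compatibility (IC), full IC and, for one resource, near-optimal Nash social welfare (NSW). The last two guarantees assume a "correction" condition. We give short, self-contained proofs of all three statements, except for full IC with a single agent, which is false.

## Contribution(s)

1. We prove the online IC and NSW theorems as stated, and the full IC theorem for two or more agents. The key observation is that, with two or more agents, the correction condition forces truthful agents to receive nothing.
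   **Context:** The original proofs compare pairs of trajectories and import a regret theorem for another algorithm. Ours need neither step.
2. We prove two variants whose hypotheses admit nonzero mechanisms. One bounds NSW regret for one resource when all agents have the same allocation factors. The other bounds full exploitability under a one-sided condition.
   **Context:** We do not verify the one-sided condition for the mechanisms in the original experiments.

## Abstract

We revisit the three guarantees that Zeng et al. (2025) state for `SAMA`. Online IC follows, as in their paper, by scaling. With at least two agents, a single substitution shows that their correction condition forces zero allocations under truthful reports, and their full IC and single-resource NSW theorems follow at once. With one agent, the full IC theorem is false, while a scalar recursion proves the NSW theorem and improves its factor $2T^{3/2}$ to $T$. We also prove a many-agent welfare bound without the correction condition, for one resource, common allocation factors and a mechanism close to proportional fairness. Examples show that proportional fairness violates both the full IC and the NSW conclusion in general.

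## 1 Introduction

A supplier who spends a fixed budget over $T$ intervals must answer each request before seeing the later ones. `SAMA` (Zeng et al., 2025) scales the current requests up to a forecast of the remaining demand, calls a one-shot mechanism, and scales the answer back down. The difficulty in analyzing it is that a misreport or an error changes the state from which all later calls are made.

The original analysis controls this effect by a correction condition: one call must not widen the gap between an agent's utilities in two scenarios. We apply the condition to two scenarios in which that gap is zero, but in one of which another agent has used up the budget. The agent gets nothing in that scenario, so it gets nothing in the other. This settles the case of two or more agents, and the remaining case is one-dimensional.

### Main Contributions

- We prove Theorems 1–3 of Zeng et al. (2025) under their own hypotheses, with one exception. Their Theorem 2 fails for a single agent (Example 1), so no proof can cover that case. The complete argument is in Sections 7.1–7.3.
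- For two or more agents, our proof shows that Theorem 2 is degenerate and Theorem 3 is vacuous. The natural repairs fail. Restricting the correction condition to reachable states, or to changes in the agent's own past allocation, makes Theorem 2 false. Any weakening that admits proportional fairness makes both theorems false (Section 5).
- We give non-vacuous substitutes. Theorem 4 treats welfare for one resource and common allocation factors. Theorem 5 treats full IC under a one-sided condition.

### 1.1 Related Work

The only earlier proof of these guarantees that we know is that of Zeng et al. (2025), and we reuse its scaling argument for online IC. Its full IC argument bounds a signed utility gap from above and then iterates the bound for the absolute gap. Example 1 shows that this step fails.

Their welfare argument replaces NSW by one agent's utility and invokes the SAFFE-D bound of Hassanzadeh et al. (2023). However, SAFFE-D adds a forecast to the realized demand, whereas `SAMA` multiplies the realized demand by a constant. We do not use that bound. The reference path in our proof of Theorem 4 plays the role of the oracle run of Hassanzadeh et al.

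A second line of work studies max-min fairness with a fresh supply in every round. Freeman et al. (2018) show that early under-reporting can pay, and Example 2 adapts their instance. Fikioris et al. (2021, Lemma 3.4) show that a round with identical reports cannot increase the total over-allocation between two runs. Our Lemma 2 is a fixed-budget version of that idea. Burchard & Liebeherr (2018) prove a related $\ell_1$ contraction. Our scalar recursions are of the type introduced by Lindley (1952).

Finally, Salamat et al. (2026) characterize IC rules in a different model, where each agent is visited once. Cap rules, which we use in two examples, are central there.

## 2 Problem Formulation – Sequential Resource Allocation

There are $N$ agents, $M$ divisible resources with budget $B\in\mathbb R_+^M$, and $T$ intervals. Agent $i$ has valuations $v_{i,m}\in(0,\bar v]$ and demands $x^t_{i,m}\in[0,\bar x]$. Its utility in one interval is
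$$u_i(a,v,x)=\sum_m v_{i,m}\min\{a_{i,m},x_{i,m}\},$$
and utilities add over time.

Valuations, demands and budgets have a known joint distribution, with no independence assumed. As in the source, the means $d^t_{i,m}=\mathbb E[x^t_{i,m}]$ are positive. We write $\sigma=\max_{i,m,t}\operatorname{std}(x^t_{i,m})$ and $z^+=\max\{z,0\}$.

A *state* is a matrix $s\in\mathbb R_+^{NM}$ of past allocations whose remaining budget $b(s)=B-\sum_j s_j$ is nonnegative.

### 2.1 Mechanism Design Objectives

Suppose that all agents other than $i$ are truthful. The *online exploitability* is the most that $i$ can gain within one interval by misreporting its valuation and demand there, after a truthful history. The *full exploitability* is the most that $i$ can gain in total by misreporting its valuation and its whole demand sequence.

For welfare, all reports are truthful. Let $U_i$ be agent $i$'s total utility. Let $U_i^*$ be its utility under the hindsight allocation $f^{PF}(v,\sum_t x^t,B,0)$ defined below. The NSW regret is
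$$\mathrm{Reg}=\prod_i U_i^*-\prod_i U_i .$$

### 2.2 One-shot Allocation

A one-shot mechanism $f(v,x,b,s)$ is defined for all nonnegative valuations, demands, budgets and past allocations. It satisfies $0\le f\le x$ and $\sum_i f_i\le b$. It is *$\epsilon$-IC* if, on every input, no agent gains more than $\epsilon$ by misreporting $(v_i,x_i)$.

Proportional fairness $f^{PF}$ returns a feasible $c$ maximizing $\sum_i\log\big(v_i\cdot(s_i+c_i)\big)$. For $M=1$, the KKT conditions give the familiar water-filling formula $s+f^{PF}(v,y,b(s),s)=F(s,y)$, where
$$F(s,y)_j=\max\{s_j,\min\{\mu,s_j+y_j\}\}. \tag{1}$$
The level $\mu\in[0,\infty]$ is chosen so that $\sum_jF_j\le B$, with equality if $\mu<\infty$. Such a level exists by continuity, and all such levels give the same vector by monotonicity. We also use (1) when some agent's utility is forced to be zero.

For $M=1$, we call $f$ *$\delta$-optimal* if $|f_i-f_i^{PF}|\le\delta$ for every agent and input.

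**Definition 1 (Correction Condition)** *For all $i,v,x,B$ and all states $s,s'$,*
$$\big|v_i\cdot\big(s_i+f_i(v,x,b(s),s)\big)-v_i\cdot\big(s'_i+f_i(v,x,b(s'),s')\big)\big|\le|v_i\cdot s_i-v_i\cdot s_i'|. \tag{2}$$

This is inequality (9) of Zeng et al. (2025), with the minima evaluated using $f\le x$. Their text gives the past allocations dimension $M$, but both their formula and their proofs use full matrices. Example 1 also covers the reading in which only row $i$ varies.

## 3 The Meta-Algorithm

Given parameters $\lambda^\tau\ge0$, define the forecasts and *allocation factors*
$$Q^t_{i,m}=d^t_{i,m}+\sum_{\tau>t}\big(d^\tau_{i,m}-\lambda^\tau\operatorname{std}(x^\tau_{i,m})\big)^+,\qquad \beta_i^t=\frac1M\sum_m\frac{d^t_{i,m}}{Q^t_{i,m}}. \tag{3}$$
The factors lie in $(0,1]$, equal $1$ at $t=T$, and do not depend on the reports. Starting from $s^1=0$, `SAMA`$(f)$ computes
$$y_i^t=x_i^t/\beta_i^t,\qquad a_i^t=\beta_i^t\,f_i(v,y^t,b(s^t),s^t),\qquad s^{t+1}=s^t+a^t. \tag{4}$$
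The source also truncates $a^t$ at $x^t$. This has no effect, because $f\le y^t$.

For a fixed agent $i$ and a fixed true profile, put
$$h_t(s)=v_i\cdot f_i(v,y^t,b(s),s).$$
A truthful report in state $s$ then earns $\beta_i^th_t(s)$.

## 4 Theoretical Guarantees

Theorems 1–3 are numbered as in the source. All proofs are in Section 7.

**Theorem 1 (Online Incentive Compatibility)** *If $f$ is $\epsilon$-IC, the online exploitability of* `SAMA`$(f)$ *is at most $\epsilon$.*

**Theorem 2 (Full Incentive Compatibility)** *Let $N\ge2$. If $f$ is $\epsilon$-IC and satisfies (2), the full exploitability of* `SAMA`$(f)$ *is at most $T\epsilon$.*

The restriction $N\ge2$ is absent from the source and cannot be removed.

**Theorem 3 (Nash Social Welfare)** *Let $M=1$, $\xi\in(0,1]$ and $\lambda^\tau=\sqrt{(T-\tau)/\xi}$. If $f$ is $\delta$-optimal and satisfies (2), then* `SAMA`$(f)$ *has*
$$\mathrm{Reg}\le\frac{2T^{3/2}N\bar v\sigma}{\sqrt\xi}+T\bar v\delta,$$
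*both in expectation and with probability at least $1-\xi$. For $N=1$, condition (2) is unnecessary and $2T^{3/2}$ can be replaced by $T$.*

The source attaches a probability to a bound on an expectation, so we prove both readings. For $N\ge2$, the proof shows that the two hypotheses on $f$ are incompatible. The next theorem, by contrast, applies to $f^{PF}$ for every $N$.

**Theorem 4 (Welfare without Correction)** *Let $M=1$, take $\xi,\lambda^\tau$ as in Theorem 3, and let $f$ be $\delta$-optimal. Suppose that $\beta_i^t$ does not depend on $i$. Then*
$$\sum_i(U_i^*-U_i)^+\le\frac{2T^{3/2}N\bar v\sigma}{\sqrt\xi}+NT\bar v\delta,$$
*both in expectation and with probability at least $1-\xi$. If a constant $U$ bounds every $U_i^*$, then $\mathrm{Reg}$ obeys the same bound multiplied by $U^{N-1}$.*

The factors agree whenever the agents have the same demand distribution. The extra factor $NU^{N-1}$ on $\delta$ is necessary. To see this, take $T=1$, unit valuations, deterministic demands $U$, budget $NU$ and $f=(f^{PF}-\delta)^+$. Then $\mathrm{Reg}=U^N-(U-\delta)^N\sim NU^{N-1}\delta$ as $\delta\to0$.

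**Theorem 5 (Full IC under One-sided Correction)** *Let $f$ be $\epsilon$-IC, and fix an agent $i$, a true profile and a deviation by $i$. Let $s^t$ and $\hat s^t$ be the states of the truthful and deviating runs. Suppose that*
$$\beta_i^t\big(h_t(\hat s^t)-h_t(s^t)\big)\le\big(v_i\cdot(s_i^t-\hat s_i^t)\big)^+\quad\text{for all }t. \tag{5}$$
*Then the deviation gains at most $\epsilon\sum_t\beta_i^t\le T\epsilon$.*

Condition (5) lets the mechanism repay a past shortfall but not overpay it. With time-independent means and $\lambda^\tau=0$, we have $\beta_i^t=1/(T-t+1)$, so the bound is at most $\epsilon(1+\log T)$.

For a nonzero example with $M=1$, put $q_i=(b+\sum_js_j)/N-s_i$. Let $f_i=\min\{x_i,q_i\}$ if all $q_j\ge0$, and let $f=0$ otherwise. This rule is feasible and $0$-IC. Along every run $h_t(s)=v_i\min\{y_i^t,B/N-s_i\}$, which gives (5).

## 5 Counterexamples

Throughout this section, $M=1$ and all valuations equal $\bar v=1$.

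**Example 1 (Full IC fails for one agent).** Let $N=1$ and $f(v,x,b,s)=\min\{x,(b-s)^+\}$. The cap does not depend on the report, so $f$ is $0$-IC. It satisfies (2), because
$$s+f(v,x,B-s,s)=\min\{s+x,\max\{s,B-s\}\}$$
is $1$-Lipschitz in $s$.

Take $T=2$, $B=1$ and deterministic demands $(1,1)$, so that $\beta=(\frac12,1)$. Truthful reports receive $(\frac12,0)$. The reports $(0,1)$ receive $(0,1)$. The gain is $\frac12$, although $T\epsilon=0$.

Now add any number of agents to whom $f$ gives nothing. The gain is unchanged. Condition (2) still holds for states that differ only in row $i$, and for all states that `SAMA` can reach. Restricting (2) in either way therefore makes Theorem 2 false for every $N$.

**Example 2 (PF violates the full IC conclusion).** For one resource, $f^{PF}$ is $0$-IC, by the usual argument for the uniform rule (Sprumont, 1991). Indeed, (1) ignores valuations. An agent whose share is below its demand gets the same share by reporting at least that share, and gets less otherwise.

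Take $N=T=3$, $B=48$, $\lambda^\tau=0$ and i.i.d. demands uniform on $\{0,48\}$. Then $\beta=(\frac13,\frac12,1)$. Suppose that the agents with positive demand are successively $\{1,2\}$, $\{1,3\}$ and $\{1,2\}$.

| Agent 1 | $s^2$ | $s^3$ | $s^4$ |
|---|---|---|---|
| is truthful | $(8,8,0)$ | $(14,8,10)$ | $(19,19,10)$ |
| reports $0$ in interval 1 | $(0,16,0)$ | $(8,16,8)$ | $(20,20,8)$ |

Agent 1 gains one unit by misreporting.

**Example 3 (PF violates the NSW conclusion).** Take $N=T=2$, $B=1$, $f=f^{PF}$, $\lambda^\tau$ as in Theorem 3, and a small $\eta>0$. Agent 1 demands $(1,\eta)$. Agent 2 demands $(\eta/4,1)$ or $(7\eta/4,1)$, with equal probability. Thus $\delta=0$ and $\sigma=3\eta/4$.

In the first case $y^1=(1+\eta,\frac{1+\eta}4)$, so agent 1 immediately receives $p=\frac{3-\eta}{4(1+\eta)}>\frac12$. The final NSW is at most $p(1-p)$, which tends to $\frac3{16}$ as $\eta\to0$. The hindsight value is $\frac14$.

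Hence $\mathrm{Reg}\ge\frac1{16}-o(1)$ with probability at least $\frac12$, and $\mathrm{Reg}\ge0$ always. For fixed $\xi<\frac12$, the bound of Theorem 3 tends to zero and fails in both senses. This also shows that Theorem 4 needs its assumption on the factors.

**Remark 1** Requiring $\delta$-optimality only for bounded demands does not rescue Theorem 3. The mechanism $f=0$ satisfies (2) and is $2$-optimal on demands at most $2$. With $N=2$, $T=1$, deterministic demands $(2,2)$ and $B=4$, its regret is $4$ while the bound is $2$.

## 6 Conclusion & Future Work

Apart from one false case, the stated guarantees of `SAMA` follow from a scaling identity, one substitution and one scalar recursion. The substitution also shows that a useful many-agent theory needs other hypotheses, and Theorems 4 and 5 supply two. We leave open a welfare bound for several resources, and the question of which mechanisms with high NSW satisfy (5).

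# Supplementary Materials

## 7 Proof of Theorems

### 7.1 Proof of Theorem 1

Let $c$ be the output of $f$ when agent $i$ makes an arbitrary report in interval $t$ and state $s$. By homogeneity of $u_i$ and $\epsilon$-IC, the agent earns
$$u_i(\beta_i^tc,v,x^t)=\beta_i^t\,u_i(c,v,y^t)\le\beta_i^t\big(h_t(s)+\epsilon\big). \tag{6}$$
A truthful report earns $\beta_i^th_t(s)$, and $\beta_i^t\le1$. ∎

### 7.2 Proof of Theorem 2

**Lemma 1** *If $N\ge2$ and $f$ satisfies (2), then $v_i\cdot f_i(v,x,b,s)=0$ for every agent and input.*

*Proof.* Put $B=b+\sum_js_j$, and obtain $s'$ from $s$ by adding $b$ to the row of some agent other than $i$. Then $b(s')=0$, so $f$ allocates nothing in state $s'$. Since $s_i'=s_i$, condition (2) reads $|v_i\cdot f_i(v,x,b,s)|\le0$. ∎

Thus $h_t=0$ in every state. By (6), any sequence of reports earns at most $T\epsilon$ in total, and so gains at most $T\epsilon$. ∎

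### 7.3 Proof of Theorem 3

**Two or more agents.** Take positive valuations, $s=0$, all demands equal to $\delta+1$, and budget $N(\delta+1)$. Each agent receives $\delta+1$ from $f^{PF}$ and, by Lemma 1, nothing from $f$. So no $f$ meets both hypotheses, and the statement holds.

**One agent.** Drop the agent index, and put $b_t=b(s^t)$, $R_t=\sum_{\tau\ge t}d^\tau$ and $e_t=b_t-R_t$. By (3), $\beta^t\ge d^t/R_t$, so $(1-\beta^t)R_t\le R_{t+1}$. Since $f^{PF}=\min\{y,b\}$, we also have $a^t\ge\min\{x^t,\beta^tb_t\}-\delta$. Therefore
$$e_{t+1}\le\max\{e_t+d^t-x^t,\ (1-\beta^t)e_t\}+\delta\le e_t^++(d^t-x^t)^++\delta .$$
By induction, the budget that `SAMA` leaves unspent is
$$b_{T+1}=e_{T+1}\le(B-R_1)^++\sum_t(d^t-x^t)^++T\delta .$$
The hindsight allocation leaves
$$\Big(B-\sum_tx^t\Big)^+\ge(B-R_1)^+-\sum_t(x^t-d^t)^+ .$$
The regret is $v$ times the difference of these leftovers. Hence $\mathrm{Reg}\le\bar v(Z+T\delta)$, where $Z=\sum_t\|x^t-d^t\|_1$.

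For any $N$, Minkowski's inequality gives $\mathbb E[Z^2]\le(NT\sigma)^2$. By the Cauchy–Schwarz and Markov inequalities,
$$Z\le NT\sigma/\sqrt\xi\quad\text{in expectation and with probability at least }1-\xi. \tag{7}$$
Taking $N=1$ finishes the proof. ∎

### 7.4 Proof of Theorem 4

On $\mathbb R^N$ we use the norm $\|w\|=\max\{\sum_jw_j^+,\sum_j(-w_j)^+\}$, which is at most $\|w\|_1$. In this norm, water-filling has an aggregate form of the correction property.

**Lemma 2** *For a fixed $B$, states $s,s'$ and demands $y,y'\ge0$,*
$$\|F(s,y)-F(s',y')\|\le\|s-s'\|+\|y-y'\|.$$

*Proof.* Call the outputs $z,z'$, and assume by symmetry that their levels satisfy $\mu\le\mu'$. If $\mu=\infty$, then $z-z'=(s-s')+(y-y')$ and we are done. Otherwise $\sum_jz_j=B\ge\sum_jz_j'$, so $\|z-z'\|=\sum_j(z_j-z_j')^+$. By (1) and $\mu\le\mu'$, the $j$th term is at most $(s_j-s_j')^++(y_j-y_j')^+$. Sum over $j$. ∎

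**A reference path.** Write $\beta_t$ for the common factor. Put $\rho_t=\prod_{\tau<t}(1-\beta_\tau)$ and $w_t=\beta_t\rho_t$. Since $\beta_T=1$, we have $\rho_{T+1}=0$ and $\sum_tw_t=1$. Let
$$Q=Q^1,\qquad A=F(0,Q),\qquad r^t=(1-\rho_t)A .$$
Because $r^t\le A\le r^t+\rho_tQ\le Q$, using the level of $A$ in (1) shows that $F(r^t,\rho_tQ)=A$. Consequently
$$r^{t+1}=(1-\beta_t)r^t+\beta_tF(r^t,\rho_tQ).$$
By (4) and $\delta$-optimality, $s^{t+1}$ is within distance $N\delta$ of $(1-\beta_t)s^t+\beta_tF(s^t,x^t/\beta_t)$. Lemma 2 now gives
$$\|s^{t+1}-r^{t+1}\|\le\|s^t-r^t\|+\|x^t-w_tQ\|+N\delta .$$

Put $K=\sum_t\|x^t-w_tQ\|_1$. Summing over $t$ yields $\|s^{T+1}-A\|\le K+NT\delta$. The hindsight allocation $A^*=F(0,\sum_tx^t)$ satisfies $\|A^*-A\|\le K$, again by Lemma 2. Hence
$$\sum_i(U_i^*-U_i)^+\le\bar v\,\|A^*-s^{T+1}\|\le\bar v(2K+NT\delta). \tag{8}$$

**Bounding $K$.** By (3), $(1-\beta_t)Q^t=Q^t-d^t\le Q^{t+1}$ for $t<T$. By induction $\rho_tQ\le Q^t$, so $w_tQ\le d^t$ coordinatewise. It follows that
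$$\sum_t\|d^t-w_tQ\|_1=\sum_j\Big(\sum_td_j^t-Q_j\Big)\le N\sigma\sum_{\tau=2}^T\lambda^\tau .$$
By the triangle inequality and (7), in both required senses,
$$K\le\frac{N\sigma}{\sqrt\xi}\Big(T+\sum_{k=0}^{T-2}\sqrt k\Big)\le\frac{NT^{3/2}\sigma}{\sqrt\xi}.$$
The last step is an equality at $T=1$. It follows for all $T$ by induction, since $1+\sqrt{T-1}\le\sqrt{2T}\le(T+1)^{3/2}-T^{3/2}$. Substituting into (8) proves the first claim.

For the second claim, replace the factors of $\prod_iU_i^*$ one at a time by $\min\{U_i,U_i^*\}$. The $i$th replacement lowers the product by at most $U^{N-1}(U_i^*-U_i)^+$, and the final product is at most $\prod_iU_i$. ∎

### 7.5 Proof of Theorem 5

Let $G_t$ be the gain that the deviation has accumulated before interval $t$. By then the truthful run has earned exactly $v_i\cdot s_i^t$, and the deviating run has earned at most $v_i\cdot\hat s_i^t$. Thus $v_i\cdot(s_i^t-\hat s_i^t)\le-G_t$. By (6) and (5),
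$$G_{t+1}\le G_t+(-G_t)^++\beta_i^t\epsilon=G_t^++\beta_i^t\epsilon .$$
Since $G_1=0$, induction gives $G_{T+1}\le\epsilon\sum_t\beta_i^t$. ∎
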